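# Choice Models and Latent Dimension: Optimal Sum Decompositions of Random Utility Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

Sum decompositions let a demand model describe any number of competitors through a fixed number of pooled features. Singh, Liu and Yoganarasimhan (2023) obtain such a decomposition on a countable product space, with no guarantee of continuity. The universal continuous constructions found so far need a number of features proportional to the number of products, $J$. We determine how many continuous features are needed when consumers maximize utility. First, we characterize the models that have an exact decomposition with $m$ features for offer sets of every size. Second, for $s$-smooth models with $d$ characteristics, we show that the optimal worst-case relative error with $m$ features is
$$m^{-s/d+o(1)}\min\{1,(\log J)/m\}^{1/2+s/d},$$
once $J$ exceeds a constant multiple of $m$. For nonparametric mixed logit it is $m^{-1/2-2s/d+o(1)}$, even when $J$ is unbounded. Finally, we show that demand can be estimated at essentially the single-product nonparametric rate, with at most a logarithmic dependence on $J$.

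**Keywords:** Choice Models, Demand Estimation, Permutation Invariance, Random Utility, Latent Dimension

## 1 Introduction

The share of a product depends on the characteristics of all its competitors. A market with $J$ products and $d$ characteristics therefore has a demand function of $Jd$ variables. Parametric models control this dimension by fixing a functional form. Nonparametric models need some other source of structure.

Singh, Liu and Yoganarasimhan (2023), hereafter SLY, use symmetry. Their Theorem 1 states that, under exogeneity, identity independence and permutation invariance, shares can be written as
$$\pi_j=\rho\Big(\phi_1(x_j)+\sum_{k\ne j}\phi_2(x_k)\Big),\tag{1}$$
with the same maps for every offer set. They use this form to argue that the curse of dimensionality in $J$ can be avoided. Their construction, however, enumerates a countable set of products and does not yield continuous maps. Once continuity is required, as it is for neural networks, symmetry is not enough. For general invariant functions the dimension of $\phi_2$ must be of order $Jd$, even for approximation (Syed, Nambiar and Siegel, 2026).

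In this paper, we prove a continuous and quantitatively optimal form of (1) under the additional hypothesis of utility maximization. First, we show that the smallest latent dimension of an exact decomposition is determined by a rank that can be read off the model. This rank is infinite for probit and for logit with normal random coefficients, so these models can only be approximated. Second, we find the optimal approximation rate for smooth models. The latent dimension needed for a given accuracy stays bounded as $J\to\infty$. For mixed logit with bounded smooth utilities, relative error $\epsilon$ requires $\epsilon^{-2d/(d+4s)+o(1)}$ features, and this exponent is below two for every $d$. Third, we show that features adapted to the model more than double the error exponent attainable with any fixed set of features. Finally, we give a least squares estimator for mixed logit demand with squared error $T^{-2s/(2s+d)+o(1)}$ from $T$ markets, whatever their sizes.

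## 2 Literature Review

### 2.1 Parametric Discrete Choice Models

Random coefficients logit is the standard model of aggregate demand (Berry, Levinsohn and Pakes, 1995), and mixed logits approximate general random utility models (McFadden and Train, 2000). Chierichetti, Kumar and Tomkins (2021) and Aouad and Désir (2022) obtain finite approximations by sampling consumers. Sampling gives errors of order $m^{-1/2}$, as in Barron (1993). Our rate for mixed logit is faster, controls relative error, and is uniform in the size of the offer set.

Fally and Ligon (2025) relate the number of price aggregators in a demand system to the rank of its cross-price effects, and count the aggregators of nested and mixed logit. This is the closest precedent for our Theorem 1, which concerns aggregators that are additive across products and merely continuous.

### 2.2 Nonparametric Demand Estimation

Compiani (2022) estimates demand with a polynomial sieve whose size grows rapidly with $J$. Monardo (2026) constructs a symmetric sieve for inverse demand whose size, at a fixed degree, eventually stops growing with $J$. We hold accuracy fixed instead of degree.

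The form (1) comes from Zaheer et al. (2017), and Wagstaff et al. (2019) identified the cost of continuity. For sets of $n$ vectors in $\mathbb R^d$, about $2nd$ features suffice (Dym and Gortler, 2025; Amir et al., 2023; Tabaghi and Wang, 2023), and $d(n-1)$ are necessary in the worst case (Syed, Nambiar and Siegel, 2026). The approximation rates of Siegel et al. (2026) are governed by the dimension $nd$. Zweig and Bruna (2021) and Tahmasebi and Weber (2026) obtain guarantees that are uniform in $n$, under norm or spectral conditions on the set function itself. Our conditions concern one consumer's evaluation of one product.

Our proofs adapt several known ideas:

- the competing-risks form of random utility (Marley and Colonius, 1992);
- positive definiteness on semigroups (Berg, Christensen and Ressel, 1984);
- the bisection of paths (Hobby and Rice, 1965; Burago, 1992);
- sparse expansions of holomorphic maps (Cohen, DeVore and Schwab, 2011; Cohen and DeVore, 2016);
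- the width estimate of Carl and Pajor (1988).

## 3 Theory

### 3.1 Choice Models

A product is a vector $x\in\mathcal X=[0,1]^d$ of characteristics, including price. An offer set is a list $S=(x_1,\dots,x_n)$, with repetitions allowed, and an outside option is always available. For a function $f$ on $\mathcal X$, we write $f(S)=\sum_kf(x_k)$, and $f(\mu)=\int f\,d\mu$ for a measure $\mu$. Concatenation of lists is written $A+A'$.

**Definition 1 (Decomposition).** A decomposition with $m$ *aggregators* is a predictor
$$\hat\pi_j(S)=g\big(x_j,n,\phi(S)\big),$$
where $\phi:\mathcal X\to\mathbb R^m$ and $g$ are continuous.

This has the form (1), with $\phi_1(x)=(x,1,\phi(x))$, $\phi_2(x)=(0,1,\phi(x))$ and $\rho=g$. Conversely, (1) with continuous maps has this form, with $\phi=\phi_2$ and $g(x,n,z)=\rho(\phi_1(x)-\phi_2(x)+z)$. Thus $m$ measures the latent dimension of (1) up to an additive $d+1$.

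**Assumption 1 (Random Utility).** A consumer has a random type $I$, whose law does not depend on $S$, and chooses the option of highest utility. Given $I$, the utilities $u_0,\dots,u_n$ are independent. The outside utility $u_0$ has a continuous, strictly increasing distribution function $\Phi_0(\cdot\mid I)$. For $j\ge1$, the variable $\tau_j=-\log\Phi_0(u_j\mid I)$ satisfies
$$\mathbb P(\tau_j>t\mid I)=e^{-H(x_j,I,t)},\qquad H(x,I,t)=\int_0^th(x,I,t')\,dt'.$$
The hazard $h$ is positive and measurable, and $h$ and $H$ are finite and continuous in $x$.

The type may be infinite-dimensional, so tastes can be correlated across products in a general way. The consumer chooses the smallest $\tau_j$, and the corresponding variable $\tau_0$ of the outside option is standard exponential. Aggregate demand is therefore
$$\pi_j(S)=\mathbb E\int_0^\infty h(x_j,I,t)\,e^{-t-H(S,I,t)}\,dt.\tag{2}$$
Any such hazard with $H\to\infty$ as $t\to\infty$ defines a model, by taking $u_j=-\log\tau_j$. A *mixed logit* is a model in which $h=e^{v(x,I)}$ does not depend on $t$. In that case (2) equals $\mathbb E[e^{v(x_j,I)}/(1+\sum_ke^{v(x_k,I)})]$.

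**Definition 2 (Hazard Rank).** The hazard rank is the least $r$ for which there are $r$ continuous functions whose span, together with the constants, contains $H(\cdot,I,t)$ for almost every $(I,t)$. It is infinite if no such $r$ exists.

Table 1 gives the rank of several familiar models. The derivations are in Appendix A.

**Table 1: Hazard Rank of Traditional Choice Models**

| Choice model | Hazard rank |
|---|---|
| Multinomial logit, nonconstant utility | $1$ |
| Latent class logit, $r$ distinct nonzero slope vectors | $r$ |
| Random coefficients logit, slopes with infinite support | $\infty$ |
| Independent probit, nonconstant utility | $\infty$ |

**Theorem 1.** *Suppose Assumption 1 holds, and fix $m$ and $n\ge 2m+5$. The following are equivalent.*

1. *There are a continuous $\phi:\mathcal X\to\mathbb R^m$ and an arbitrary function $g$ such that $\pi_j(S)=g(x_j,n,\phi(S))$ for all offer sets of size $n$.*
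2. *The hazard rank is at most $m$.*
3. *A single decomposition with $m$ aggregators is exact for offer sets of every size.*

Proof: See Appendix B.2.

The theorem has two implications. (i) The continuous version of SLY's theorem holds, for all sizes at once, precisely for the models of finite hazard rank. Multinomial logit, with $\phi=e^v$ and $g(x,n,z)=e^{v(x)}/(1+z)$, is the simplest example. (ii) Every model of infinite rank needs at least $(n-4)/2$ aggregators to be represented exactly at size $n$. Linear growth is thus a property of standard empirical models, and not only of worst-case functions.

### 3.2 Approximation

We now allow a small error. Shares are small in large markets, so we measure the error in relative terms. For $J\le\infty$, let
$$\operatorname{err}(\pi;m,J)=\inf_{\phi,g}\ \sup_{|S|\le J}\ \max_j\left|\frac{\hat\pi_j(S)}{\pi_j(S)}-1\right|,$$
where the infimum is over decompositions with $m$ aggregators.

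For $s>0$, put $k=\lceil s\rceil-1$. Let $\|f\|_{C^s}$ be the largest of the sup norms of the derivatives of $f$ of order at most $k$ and the $(s-k)$-Hölder constants of those of order $k$. Distances in $\mathcal X$ use the maximum norm.

**Assumption 2 (Smoothness).** There is $B>1$ such that $h\ge1/B$ and $\|h(\cdot,I,t)\|_{C^s}\le B$ for all $(I,t)$.

Fix $s$, $d$ and $B$. Let $\mathcal R$ be the class of models satisfying Assumptions 1 and 2, and let $\mathcal L\subset\mathcal R$ consist of the mixed logits. The distribution of types is otherwise unrestricted. For a suitable $B$, the class $\mathcal R$ includes additive models with utilities bounded in $C^s$ and Gumbel or logistic errors (Appendix A).

**Theorem 2.** *Let $\alpha=s/d$. There is an absolute constant $C_0$ such that the following hold as $m\to\infty$, uniformly over $C_0m\le J\le\infty$.*

*(a) For mixed logit,*
$$\sup_{\pi\in\mathcal L}\operatorname{err}(\pi;m,J)=m^{-1/2-2\alpha+o(1)}.$$

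*(b) For general random utility,*
$$\sup_{\pi\in\mathcal R}\operatorname{err}(\pi;m,J)=m^{-\alpha+o(1)}\min\Big\{1,\frac{\log J}{m}\Big\}^{1/2+\alpha}.$$

*(c) If $\phi$ must be fixed in advance and only $g$ may depend on $\pi$, the optimal worst-case error over either class is of exact order $m^{-\alpha}$.*

*The upper bounds hold for all $J\ge2$. The lower bounds hold even if $g$ is allowed to be discontinuous.*

Proof: See Appendices B.3–B.5.

The exponent in (a) has three sources. Smoothness in the competitors' characteristics contributes one $\alpha$. The weights with which consumer types enter a cross effect lie close to a low-dimensional space, which contributes a second $\alpha$. Averaging over types contributes $1/2$. For example, with $s=2$ and $d=10$, accuracy $\epsilon$ requires $\epsilon^{-10/9+o(1)}$ adapted features, against order $\epsilon^{-5}$ fixed ones.

The factor $\log J$ in (b) arises because choice among $n$ products is decided at times $t$ of order $1/n$. Markets of very different sizes probe different parts of the utility distribution, and each scale can require its own aggregators. Under Gumbel errors, all scales can share the same ones. Some lower restriction on $J$ is necessary, since the error is zero when $m\ge2Jd+1$ (Amir et al., 2023).

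The constants in Theorem 2 depend on $d$, and Assumption 2 excludes normal random coefficients. The next bound addresses both points at a slower rate. Put $K=1$ for mixed logit and $K=1+\lfloor\log_2J\rfloor$ otherwise.

**Proposition 1.** *Suppose Assumption 1 holds, and Assumption 2 holds with $s=1$ and a type-dependent bound $B(I)$ satisfying $\mathbb E B(I)^8\le\bar B^8$. For $0<\epsilon<1$, relative error $\epsilon$ is attained on all offer sets of size at most $J$ with at most*
$$C\bar B^{12}\,K\,d\,\epsilon^{-2}\log(2\bar B/\epsilon)$$
*aggregators, where $C$ is absolute.*

Proof: See Appendix B.6.

### 3.3 Endogenous Covariates

SLY treat endogenous prices by adding a first-stage residual to each product's features. If that residual is known and bounded, and our assumptions hold for the enlarged feature vector, all our results apply with $d+1$ in place of $d$. We do not analyze first-stage estimation error.

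## 4 Estimation Procedure

The expansion behind Theorem 2 also gives an estimator. Suppose we observe $T\ge2$ independent copies of $(S,y)$. Here $S$ is an offer set of random size $n\le J$, and $y$ is the measured share of its first product. The distribution of $S$ is arbitrary. We assume
$$\mathbb E[y\mid S]=\pi_1(S),\qquad \operatorname{Var}(ny\mid S)\le\varsigma^2.$$
Under Assumption 2, this holds with $\varsigma=B$ if $y$ is computed from at least $n$ independent consumers. Fix $0<\gamma<s/d$.

- **Stage 0 (Size blocks).** For $\mathcal R$, group the sizes into the $K$ blocks $N\le n<2N$, with $N=1,2,4,\dots$. For $\mathcal L$, use one block and set $N=n$. In both cases put $\theta=1/N$ and $\mu=N^{-1}\sum_k\delta_{x_k}$.
- **Stage 1 (Dictionary).** Set $p=\lceil(T/(K\log T))^{1/(2\gamma+1)}\rceil$. Compute the functions $w_1,\dots,w_p$ of Lemma 4 at $(x_1,\theta,\mu)$. They are products of own features, pooled features and powers of $\theta$, and do not depend on the unknown model.
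- **Stage 2 (Least squares).** Regress $ny$ on $(n/N)w_1,\dots,(n/N)w_p$, with separate coefficients for each block. Truncate the fitted function to $[-B^2,B^2]$ and divide by $n$.

**Theorem 3.** *Let $\pi\in\mathcal L$ and $J\le\infty$, or $\pi\in\mathcal R$ and $J<\infty$. For a new offer set $S$ drawn from the same distribution,*
$$\mathbb E\left(\frac{\hat\pi_1(S)}{\pi_1(S)}-1\right)^2\le C\left(\frac{K\log T}{T}\right)^{2\gamma/(2\gamma+1)},$$
*where $C$ depends only on $s,d,B,\gamma,\varsigma$.*

Proof: See Appendix B.7.

As $\gamma\uparrow s/d$, the exponent tends to $2s/(2s+d)$. No larger exponent is possible even with one product. In that case $\pi_1=h/(1+h)$ ranges over a set containing a $C^s$ ball around $1/2$, where the minimax squared error under uniform design and Gaussian noise is of order $T^{-2s/(2s+d)}$ (Stone, 1982). By comparison, the exponent for a general $s$-smooth function of $J$ products is $2s/(2s+Jd)$.

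## 5 Conclusion

Permutation invariance gives demand the form of a sum decomposition, and utility maximization determines how large that decomposition must be. Exact decompositions are governed by the hazard rank. For smooth models, optimal approximations depend on the number of products only through $\log J$, and not at all for mixed logit.

Several questions remain. Our results do not cover behavior outside Assumption 1, which SLY allow, and Theorem 2 does not cover probit. The rates in parts (a) and (b) are sharp only up to $m^{o(1)}$. We also count aggregators without bounding the size of the networks that would compute $\phi$ and $g$.

## References

Amir, T., Gortler, S., Avni, I., Ravina, R., and Dym, N. (2023). Neural injective functions for multisets, measures and graphs via a finite witness theorem. arXiv:2306.06529.

Aouad, A., and Désir, A. (2022). Representing random utility choice models with neural networks. arXiv:2207.12877.

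Barron, A. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39.

Berg, C., Christensen, J., and Ressel, P. (1984). *Harmonic Analysis on Semigroups*. Springer.

Berry, S., Levinsohn, J., and Pakes, A. (1995). Automobile prices in market equilibrium. *Econometrica* 63.

Burago, D. (1992). Periodic metrics. *Adv. Soviet Math.* 9.

Carl, B., and Pajor, A. (1988). Gelfand numbers of operators with values in a Hilbert space. *Invent. Math.* 94.

Chierichetti, F., Kumar, R., and Tomkins, A. (2021). Light RUMs. *ICML*.

Cohen, A., and DeVore, R. (2016). Kolmogorov widths under holomorphic mappings. *IMA J. Numer. Anal.* 36.

Cohen, A., DeVore, R., and Schwab, C. (2011). Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDEs. *Anal. Appl.* 9.

Compiani, G. (2022). Market counterfactuals and the specification of multiproduct demand: A nonparametric approach. *Quant. Econ.* 13.

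Dym, N., and Gortler, S. (2025). Low-dimensional invariant embeddings for universal geometric learning. *Found. Comput. Math.* 25.

Fally, T., and Ligon, E. (2025). Consumer demand with price aggregators and low-rank cross-price effects. Working paper, UC Berkeley.

Györfi, L., Kohler, M., Krzyżak, A., and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Hobby, C., and Rice, J. (1965). A moment problem in $L_1$ approximation. *Proc. Amer. Math. Soc.* 16.

Marley, A., and Colonius, H. (1992). The "horse race" random utility model for choice probabilities and reaction times, and its competing risks interpretation. *J. Math. Psych.* 36.

McFadden, D., and Train, K. (2000). Mixed MNL models for discrete response. *J. Appl. Econometrics* 15.

Monardo, J. (2026). Scalable nonparametric demand estimation in differentiated product markets. arXiv:2610.08467.

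Siegel, J., Hordan, S., Lawrence, H., Syed, A., and Dym, N. (2026). Quantitative approximation rates for group equivariant learning. arXiv:2602.20370.

Singh, A., Liu, Y., and Yoganarasimhan, H. (2023). Choice models and permutation invariance: Demand estimation in differentiated products markets. arXiv:2307.07090.

Stone, C. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.

Syed, A., Nambiar, A., and Siegel, J. (2026). Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377.

Tabaghi, P., and Wang, Y. (2023). Universal representation of permutation-invariant functions on vectors and tensors. arXiv:2310.13829.

Tahmasebi, B., and Weber, M. (2026). Dimension-free scaling laws for size generalization: An exponential separation. arXiv:2610.19279.

Wagstaff, E., Fuchs, F., Engelcke, M., Posner, I., and Osborne, M. (2019). On the limitations of representing functions on sets. arXiv:1901.09006.

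Zaheer, M., Kottur, S., Ravanbakhsh, S., Póczos, B., Salakhutdinov, R., and Smola, A. (2017). Deep Sets. arXiv:1703.06114.

Zweig, A., and Bruna, J. (2021). A functional perspective on learning symmetric functions with neural networks. *ICML*.

## Appendix A: Hazards of Traditional Choice Models

### A.1 Logit Models

For multinomial logit, $H=te^{v(x)}$, which has rank one if $v$ is nonconstant.

For linear random coefficients, $H=te^{\beta_0+\beta\cdot x}$. The functions $e^{\beta\cdot x}$ are linearly independent for distinct $\beta$. A finite-dimensional space that contains almost all of them is closed, so it contains $e^{\beta\cdot x}$ for every $\beta$ in the support. The rank is therefore the number of nonzero support points of $\beta$.

Bounded coefficients satisfy Assumption 2 for every $s$. Normal coefficients satisfy the hypothesis of Proposition 1, with $B(I)=(2+\|\beta\|_1)e^{|\beta_0|+\|\beta\|_1}$.

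### A.2 Other Additive Models

Let $u_j=v(x_j,I)+\varepsilon_j$ and $u_0=\varepsilon_0$, where the errors are i.i.d. with a smooth distribution function $\Phi$ and positive density. Put $\kappa=\Phi'/\Phi$ and $u=\Phi^{-1}(e^{-t})$. Then
$$H=-\log\Phi(u-v),\qquad h=\kappa(u-v)/\kappa(u).$$
By the chain rule, Assumption 2 holds if $\|v(\cdot,I)\|_{C^s}$ is uniformly bounded and $\log\kappa$ has bounded derivatives of orders $1,\dots,\lceil s\rceil$. This covers Gumbel errors, where $\kappa=e^{-u}$, and logistic errors, where $\kappa=1/(1+e^u)$.

Now consider probit with a continuous nonconstant $v(x)$. Finite rank would give a relation $\sum_ic_i\log\Phi(a_i-v)=0$ on an interval of values of $v$, with distinct $a_i$ and nonzero $c_i$. By analyticity it would hold for all real $v$. As $v\to-\infty$, the term with the smallest $a_i$ dominates the others, a contradiction.

## Appendix B: Proof of Main Results

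Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $s,d,B$ and, where it appears, $\gamma$.

### B.1 Two Lemmas on Aggregators

By Fatou's lemma, each share in (2) is lower semicontinuous on $\mathcal X^n$, and so is the outside share $\mathbb E\int e^{-t-H(S,I,t)}dt$. These shares sum to one, so all are continuous.

**Lemma 1.** *Let $\phi$ be continuous. Suppose that, for each $n\le J$, we have $|\pi_1(S)-\pi_1(S')|\le\delta_n$ whenever $S,S'\in\mathcal X^n$ have the same first product and $\phi(S)=\phi(S')$. Then there is a continuous $g$ with $|g(x_j,n,\phi(S))-\pi_j(S)|\le2\delta_n$ for all $n\le J$, $S\in\mathcal X^n$ and $j$.*

*Proof.* By symmetry it suffices to treat $j=1$. Fix $n$ and put $\Psi(S)=(x_1,\phi(S))$.

If $\delta_n=0$, then $\pi_1$ factors through $\Psi$. The factor is continuous because $\mathcal X^n$ is compact, and it extends to a continuous $g_n$ by Tietze's theorem.

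If $\delta_n>0$, then $\|\Psi(S)-\Psi(S')\|$ is bounded away from zero on the compact set of pairs with $|\pi_1(S)-\pi_1(S')|\ge2\delta_n$. So for some $L$ and all pairs,
$$|\pi_1(S)-\pi_1(S')|\le2\delta_n+L\|\Psi(S)-\Psi(S')\|.$$
The Lipschitz function $g_n(z)=\min_{S'}\{\pi_1(S')+L\|z-\Psi(S')\|\}$ then satisfies $\pi_1-2\delta_n\le g_n\circ\Psi\le\pi_1$.

Interpolating the $g_n$ linearly in $n$ gives $g$. ∎

The next lemma converts differences of measures into differences of offer sets with no rounding error. This exactness lets the lower bounds cover all continuous aggregators.

**Lemma 2.** *Let $\psi:\mathcal X\to\mathbb R^q$ be continuous, let $\mu,\mu'$ be finitely supported probability measures, and let $k\ge1$ be an integer. There are lists $A,A'$, each of size $k+q$, with*
$$\psi(A)-\psi(A')=k\big(\psi(\mu)-\psi(\mu')\big).$$

*Proof.* The sets $D_n=\{\psi(A)-\psi(A'):|A|=|A'|=n\}$ are compact and increase with $n$. We first show that
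$$w\in D_n\ \Longrightarrow\ w/2\in D_{\lfloor(n+q)/2\rfloor}.\tag{3}$$

Write $w=\sum_{i\le n}(\psi(x_i)-\psi(x_i'))$. Let $\Gamma:[0,n]\to\mathbb R^q$ be the continuous path from $0$ to $w$ whose $i$th unit piece is a translate of $\psi$ along the segment from $x_i'$ to $x_i$. For $z$ in the unit sphere of $\mathbb R^{q+1}$, put $t_0=0$ and $t_i=n(z_1^2+\dots+z_i^2)$. The map
$$z\mapsto\sum_{i=1}^{q+1}\operatorname{sign}(z_i)\big(\Gamma(t_i)-\Gamma(t_{i-1})\big)$$
is continuous and odd, so it has a zero by the Borsuk–Ulam theorem.

At that zero, the increments of each sign sum to $w/2$. Cutting also at the integers leaves at most $n+q$ nondegenerate intervals, each with increment in $D_1$. One of the two signs uses at most half of them. This proves (3).

If the weights of $\mu$ and $\mu'$ are multiples of $2^{-l}$, then $2^lk(\psi(\mu)-\psi(\mu'))\in D_{2^lk+q}$. By (3), halving maps $D_{2^ik+q}$ into $D_{2^{i-1}k+q}$, so $l$ halvings give the claim. General weights follow because $D_{k+q}$ is closed. ∎

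### B.2 Proof of Theorem 1

If statement 2 holds, take the functions in Definition 2 as the coordinates of $\phi$. Then $(n,\phi(S))$ determines $H(S,I,t)$ almost everywhere. Equation (2) and Lemma 1 with $\delta_n=0$ give statement 3, which implies statement 1.

Assume statement 1. Let $\mathcal P$ be the set of pairs $(A,A')$ of lists of size $m+2$ with $\phi(A)=\phi(A')$. Fix a list $Z$ of size $n-2m-4\ge1$, with first product $x_1$. For $(A,A')\in\mathcal P$, the three offer sets below have the same first product and the same aggregates. Suppressing $(I,t)$,
$$\begin{aligned}
0&=\pi_1(Z+A+A)-2\pi_1(Z+A+A')+\pi_1(Z+A'+A')\\
&=\mathbb E\int_0^\infty h(x_1)\,e^{-t-H(Z)}\big(e^{-H(A)}-e^{-H(A')}\big)^2dt.
\end{aligned}$$
Hence $H(A)=H(A')$ almost everywhere. Apply this to a countable dense subset of $\mathcal P$ and use continuity in $x$. Outside a single null set of $(I,t)$, the function $f=H(\cdot,I,t)$ then satisfies $f(A)=f(A')$ on all of $\mathcal P$.

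Suppose such an $f$ is not an affine function of $\phi$. Then the span of the vectors $(1,\phi(x),f(x))$ contains $(0,0,1)$, since otherwise the last coordinate would be a linear function of the others on that span. So there are finitely supported probability measures with $\phi(\mu)=\phi(\mu')$ and $f(\mu)\ne f(\mu')$. Lemma 2, with $\psi=(\phi,f)$ and $k=1$, gives a pair in $\mathcal P$ with $f(A)\ne f(A')$. This contradiction proves statement 2. ∎

### B.3 A Sparse Expansion of Demand

We use the blocks and the notation $N,\theta,\mu$ of Stage 0 in Section 4. The measure $\mu$ has mass in $[1,2]$.

Call a triple $(a,b,F)$ *admissible* if:

- $\|a\|_{C^s}\le2B^2$, $\|b\|_{C^s}\le B$ and $b\ge1/B$;
- $F$ is holomorphic and bounded by $1$ on $\operatorname{Re}y>1/(2B)$, and is real for real $y$.

By Cauchy's estimate, $|F'|\le2B$ on $[1/B,\infty)$.

**Lemma 3.** *Under Assumptions 1 and 2, $1/(2B^2N)\le\pi_j(S)\le B^2/n$. Moreover, for each block there are a probability measure $Q$ and admissible triples $(a_\omega,b_\omega,F_\omega)$, measurable in $\omega$, such that throughout the block*
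$$N\pi_j(S)=\Pi(x_j,\theta,\mu),\qquad \Pi(x,\theta,\mu):=\int a_\omega(x)F_\omega\big(\theta+b_\omega(\mu)\big)\,Q(d\omega).\tag{4}$$

*Proof.* By (2), $1/(B(1+nB))\le\pi_j\le B/(1+n/B)$. Since $n+1\le2N$, the stated bounds follow.

For mixed logit, take $\omega=I$, $a=2Bh$, $b=h$ and $F(y)=1/(2By)$.

In general, take $\omega=(I,\xi)$, where $\xi$ is exponential with mean $2B$ given $I$. With $t=\xi/N$, put
$$a_\omega=2Bh(\cdot,I,t),\qquad b_\omega=H(\cdot,I,t)/t,\qquad F_\omega(y)=e^{-\xi(y-1/(2B))}.$$
The function $b_\omega$ is an average of hazards and inherits their bounds. Substituting $t=\xi/N$ in (2) gives (4). ∎

Let $V_\ell$ be the space of piecewise polynomials of degree at most $\lceil s\rceil-1$ on the partition of $\mathcal X$ into $2^{\ell d}$ dyadic cubes. These spaces are nested. Let $P_\ell f\in V_\ell$ consist of the Taylor polynomials of $f$ at the centers of the cubes. Then
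$$\dim V_\ell=2^{\ell d}\dim V_0,\qquad\|f-P_\ell f\|_\infty\le C2^{-\ell s}\|f\|_{C^s}.\tag{5}$$

**Lemma 4.** *Let $0<\gamma<\alpha$ and $p\ge1$. There are functions $w_1,\dots,w_p$, depending only on $s,d,B,\gamma,p$, with the following property. For every admissible triple and each $G\in\{F,F'\}$, there are coefficients $c_i$ such that*
$$\Big|a(x)G\big(\theta+b(\mu)\big)-\sum_{i=1}^pc_iw_i(x,\theta,\mu)\Big|\le Cp^{-\gamma}$$
*for all $x\in\mathcal X$, $\theta\in[0,1]$ and positive measures $\mu$ of mass in $[1,2]$. The $c_i$ are fixed polynomials in finitely many derivatives of $a$, $b$ and $G$ at fixed points. In particular, for the triples of Lemma 3 they are bounded and measurable in $\omega$.*

*Proof.* **Step 1: replace $G$ by a polynomial.** The argument $y=\theta+b(\mu)$ lies in $[1/B,3B]$. By Cauchy's estimate, $|G|\le8B$ on the disc with center $3B$ and radius $3B-5/(8B)$. Let $G_D$ be the Taylor polynomial of $G$ of degree $D$ at $3B$. On the concentric disc of radius $3B-3/(4B)$,
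$$|G-G_D|\le C\vartheta^D,\qquad|G_D|\le C,$$
where $\vartheta<1$ depends only on $B$. This smaller disc contains the $1/(4B)$-neighborhood of $[1/B,3B]$.

**Step 2: expand across scales.** Put $a_0=P_0a$. For $\ell\ge1$, put $a_\ell=(P_\ell-P_{\ell-1})a$ and $b_\ell=(P_\ell-P_{\ell-1})b$. By (5), there is $C_1\ge1$ with
$$|a_\ell(x)|,\ |b_\ell(\mu)|\le C_12^{-\ell s},\qquad\dim V_\ell\le C_12^{\ell d}.$$
Choose $\delta\in(0,s)$ with $(s-\delta)/(d+2\delta)\ge\gamma$. Then choose $\ell_0$ so that
$$8BC_1\sum_{\ell>\ell_0}2^{-\delta\ell}\le\tfrac12.\tag{6}$$

Let $y_0=\theta+(P_{\ell_0}b)(\mu)$. Then $y-y_0=\sum_{\ell>\ell_0}b_\ell(\mu)$, and (6) gives $|y-y_0|\le1/(16B)$. Cauchy's estimate on the disc of radius $1/(8B)$ about $y_0$ gives $|G_D^{(k)}(y_0)|/k!\le C(8B)^k$. Taylor's formula yields the absolutely convergent expansion
$$a(x)G_D(y)=\sum_{k=0}^D\ \sum_{l\ge0}\ \sum_{\ell_1,\dots,\ell_k>\ell_0}\frac{G_D^{(k)}(y_0)}{k!}\,a_l(x)\,b_{\ell_1}(\mu)\cdots b_{\ell_k}(\mu).$$
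Index its terms by $\lambda=(l,\ell_1,\dots,\ell_k)$, and let $|\lambda|$ be the sum of the entries. Summing over all lengths $k$ and using (6),
$$\sum_\lambda(8BC_1)^k\,2^{-\delta|\lambda|}\le\frac{2}{1-2^{-\delta}}.\tag{7}$$

**Step 3: truncate and count.** Term $\lambda$ is at most $C(8BC_1)^k2^{-s|\lambda|}$ in absolute value. By (7), the terms with $|\lambda|>\Lambda$ total at most $C2^{-(s-\delta)\Lambda}$.

Fix a basis of each $V_\ell$. The quantity $y_0$ is linear in $q=1+\dim V_{\ell_0}$ variables, namely $\theta$ and the $\mu$-integrals of the basis of $V_{\ell_0}$. Term $\lambda$ is therefore a linear combination of the functions
$$(\text{monomial of degree at most }D\text{ in these variables})\cdot f_0(x)f_1(\mu)\cdots f_k(\mu),\tag{8}$$
where $f_0$ is a basis element of $V_l$ and $f_i$ is a basis element of $V_{\ell_i}$ for $i\ge1$. The coefficients are polynomials in the Taylor coefficients of $a$, $b$ and $G$.

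There are at most $(D+1)^qC_1^{k+1}2^{d|\lambda|}$ functions (8) for each $\lambda$. By (7), their total number over $|\lambda|\le\Lambda$ is at most $C(D+1)^q2^{(d+\delta)\Lambda}$.

Take the least $D$ with $\vartheta^D\le2^{-s\Lambda}$, so that $D\le C\Lambda$. Since $q$ is fixed, we obtain error $C2^{-(s-\delta)\Lambda}$ with at most $C_22^{(d+2\delta)\Lambda}$ functions. Choose the largest integer $\Lambda\ge1$ for which this number is at most $p$, and pad the list with zeros. If there is no such $\Lambda$, then $p$ is bounded and the zero approximation suffices. ∎

### B.4 Proof of Theorem 2: Upper Bounds

We use the following form of the theorem of Carl and Pajor (1988).

> If $r_1,\dots,r_M$ are vectors of norm at most $\sigma$ in a Hilbert space and $p\ge1$, there are $p$ linear functionals on $\mathbb R^M$ such that every $\nu$ in their common kernel satisfies
> $$\Big\|\sum_i\nu_ir_i\Big\|\le C\sigma\|\nu\|_1\sqrt{\log(2M)/p},\tag{9}$$
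> where $C$ is absolute.

**Step 1: pass to a grid.** Let $Y\subset\mathcal X$ be the grid of mesh $1/L$, with multilinear hat functions $\lambda_y$. For a positive measure $\mu$, put $\tilde\mu=\sum_y\lambda_y(\mu)\delta_y$, which is positive and has the same mass. Every function $f$ on $Y$ defines a continuous aggregator $\sum_yf(y)\lambda_y$, whose integral against $\mu$ is $f(\tilde\mu)$. It therefore suffices to specify aggregators on $Y$.

Take $L=\lceil m^{(1+2\alpha)/\min(s,1)}\rceil$, so that $\log(2|Y|)\le C\log m$. Since $|b_\omega(\mu)-b_\omega(\tilde\mu)|\le CL^{-\min(s,1)}$,
$$|\Pi(x,\theta,\mu)-\Pi(x,\theta,\tilde\mu)|\le Cm^{-1-2\alpha}.\tag{10}$$

**Step 2: choose the aggregators.** Let $\ell$ be maximal with $\dim V_\ell\le m/2$, and put $r_\omega=b_\omega-P_\ell b_\omega$. By (5), $|r_\omega|\le Cm^{-\alpha}$. Suppose the number of blocks satisfies $K\le m/4$, and put $p=\lfloor m/(4K)\rfloor$. We use three groups of aggregators, at most $m$ in total:

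1. a basis of $V_\ell$, restricted to $Y$ and shared by all blocks;
2. for each block, the $p$ functionals given by (9) for the vectors $\omega\mapsto r_\omega(y)$, $y\in Y$, in $L^2(Q)$;
3. for each block, the $p$ functions $y\mapsto\int c_i(\omega)r_\omega(y)\,Q(d\omega)$, with $c_i$ from Lemma 4 for $G=F_\omega'$.

**Step 3: compare offer sets with equal aggregates.** Let $S$ and $S'$ have the same size, the same first product $x$ and the same aggregates. Put $\nu=\tilde\mu-\tilde\mu'$, so that $\|\nu\|_1\le4$. The three groups give, respectively,
$$b_\omega(\nu)=r_\omega(\nu),\qquad\|r_\omega(\nu)\|_{L^2(Q)}\le Cm^{-\alpha}\sqrt{\frac{\log m}{p}},\qquad\int c_i(\omega)\,r_\omega(\nu)\,Q(d\omega)=0.$$
With $\mu_z=z\tilde\mu+(1-z)\tilde\mu'$, the first relation gives
$$\Pi(x,\theta,\tilde\mu)-\Pi(x,\theta,\tilde\mu')=\int_0^1\!\!\int a_\omega(x)F_\omega'\big(\theta+b_\omega(\mu_z)\big)\,r_\omega(\nu)\,Q(d\omega)\,dz.\tag{11}$$
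By the third relation, we may subtract $\sum_ic_i(\omega)w_i(x,\theta,\mu_z)$ from the factor multiplying $r_\omega(\nu)$. By Lemma 4, what remains of that factor is at most $Cp^{-\gamma}$ in absolute value. The second relation then bounds (11) by $Cm^{-\alpha}p^{-1/2-\gamma}\sqrt{\log m}$, which dominates (10).

Lemma 1 and the bound $N\pi_j\ge1/(2B^2)$ now give
$$\operatorname{err}(\pi;m,J)\le Cm^{-\alpha}(K/m)^{1/2+\gamma}\sqrt{\log m}.$$
Since $\gamma<\alpha$ is arbitrary, this proves the upper bound in (a), where $K=1$, and in (b) when $K\le m/4$.

Finally, use group 1 alone. Then (11) still holds and is at most $Cm^{-\alpha}$ in absolute value in every block. These aggregators depend on neither $\pi$ nor $J$. This proves the upper bound in (c), and in (b) when $K>m/4$, including $J=\infty$. ∎

### B.5 Proof of Theorem 2: Lower Bounds

Let $R$ be the least power of two with $R\ge1600m$. Take $C_0=12800$, so that $J\ge4R$. Let $K'\le R$ be a power of two, and put $M=R/K'$.

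**Step 1: construct $K'$ mixed logits.** In one half of the cube, place $R$ rescaled copies $\eta_y$ of a smooth bump, with radius of order $R^{-1/d}$, indexed by their centers $y$. In the other half, place $2M$ copies $\eta_l^\pm$, with radius of order $M^{-1/d}$ and centers $z_l^\pm$ for $l\le M$. Each bump takes values in $[0,1]$ and equals one at its center. All supports are disjoint and avoid a fixed point $o$.

Let $U$ and $W$ be Hadamard matrices, that is, sign matrices with orthogonal rows, of orders $R$ and $M$. Index the rows of $U$ by pairs $(i,\omega)$ with $i\le K'$ and $\omega\le M$, and its columns by the centers $y$. Define
$$f_{i\omega}=\sigma\sum_yU_{(i,\omega),y}\,\eta_y+\sigma'\sum_lW_{l\omega}(\eta_l^+-\eta_l^-),\qquad\sigma=cR^{-\alpha},\quad\sigma'=cM^{-\alpha}.$$
By scaling and disjointness, $\|f_{i\omega}\|_{C^s}\le Cc$. Choose $c$ so small that $|f_{i\omega}|\le1/4$ and $1+f_{i\omega}$ satisfies Assumption 2. Let $\pi^{(i)}\in\mathcal L$ have $M$ equally likely types $\omega$, with hazards $1+f_{i\omega}$.

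**Step 2: find a direction that the aggregators miss.** Fix any continuous $\phi:\mathcal X\to\mathbb R^m$. The subspace
$$\mathcal N=\Big\{v\in\mathbb R^R:\sum_yv_y\big(\phi(y)-\phi(o)\big)=0\Big\}$$
has codimension at most $m$. The $R$ vectors
$$e_{il}=(MR)^{-1/2}\sum_\omega W_{l\omega}U_{(i,\omega),\cdot}$$
form an orthonormal basis, so their squared distances to $\mathcal N$ sum to at most $m$. Fix $(i,l)$ for which the distance is at most $\sqrt{m/R}\le1/40$, and let $v$ be the projection of $e_{il}$ onto $\mathcal N$.

Since $\|v\|_1\le\sqrt R$, the signed measure $\nu=R^{-1/2}\sum_yv_y(\delta_y-\delta_o)$ is a difference of two finitely supported probability measures. It satisfies
$$\phi(\nu)=0,\qquad f_{i\omega}(\nu)=\sigma\Big(\frac{W_{l\omega}}{\sqrt M}+\xi_\omega\Big),\qquad\|\xi\|_2\le\frac1{40}.$$
The last bound is Bessel's inequality for the orthonormal rows of $U/\sqrt R$, applied to $v-e_{il}$.

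Let $n\ge4R$ be arbitrary, and put $k=n-1-m-M\ge n/2$. Apply Lemma 2 to $\psi=(\phi,f_{i1},\dots,f_{iM})$. We obtain lists $A,A'$ of size $n-1$ with
$$\phi(A)=\phi(A'),\qquad f_{i\omega}(A)-f_{i\omega}(A')=k\sigma\Big(\frac{W_{l\omega}}{\sqrt M}+\xi_\omega\Big).\tag{12}$$

**Step 3: show that demand separates these lists.** Put $\Theta(u,\zeta)=u/(n+u+\zeta)$ and $\chi(\zeta)=\Theta(1+\sigma',\zeta)-\Theta(1-\sigma',\zeta)$. The logit formula gives
$$\Delta(A):=\pi_1^{(i)}(z_l^++A)-\pi_1^{(i)}(z_l^-+A)=\frac1M\sum_\omega W_{l\omega}\,\chi\big(f_{i\omega}(A)\big).$$
For $|\zeta|\le n/4$ and $0<u\le5/4$,
$$-\partial_u\partial_\zeta\Theta=\frac{n+\zeta-u}{(n+\zeta+u)^3}\in\Big[\frac4{27n^2},\frac{80}{27n^2}\Big].$$
By the mean value theorem and (12), there are $\kappa_\omega\in[1,20]$ with
$$\Delta(A')-\Delta(A)=\frac{8k\sigma\sigma'}{27n^2M}\sum_\omega\kappa_\omega\Big(\frac1{\sqrt M}+W_{l\omega}\xi_\omega\Big)\ge\frac{2\sigma\sigma'}{27n\sqrt M}.$$
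The inequality holds because the sum is at least $\sqrt M-20\sqrt M\|\xi\|_2\ge\sqrt M/2$.

For any predictor based on $\phi$, the same double difference is zero. So at every size $n\ge4R$, such a predictor misses one of these four shares of $\pi^{(i)}$ by at least
$$\frac{c\,\epsilon_*}{n},\qquad\epsilon_*=R^{-\alpha}(K'/R)^{1/2+\alpha}.\tag{13}$$
The index $i$ depends on $\phi$ but not on $n$. Shares are at most $B^2/n$, so the relative error is at least $c\epsilon_*$.

With $K'=1$ there is a single model, chosen independently of $\phi$, and we obtain (a). With $K'=R$ we obtain (c).

**Step 4: combine the models.** Let $L=\lceil R^{1+2\alpha}\rceil$ and $n_i=4RL^{2(i-1)}$. Define one model $\pi\in\mathcal R$, with $M$ equally likely types, by
$$h(x,\omega,t)=1+f_{i\omega}(x)\quad\text{for }\frac1{Ln_i}\le t<\frac L{n_i},\quad i\le K',$$
and $h=1$ at all other times. These intervals are disjoint.

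Compare (2) for $\pi$ and $\pi^{(i)}$ at an offer set of size $n_i$. In either model, times before the $i$th interval contribute at most $B/(Ln_i)$, and times after it contribute at most $B^2e^{-L/B}/n_i$. Within the interval, the hazards agree and the values of $H(S,\omega,t)$ differ by at most $B/L$. The ratio of the integrands there lies between $e^{-B/L}$ and $e^{B/L}$. Hence
$$|\pi_1(S)-\pi_1^{(i)}(S)|\le\frac C{Ln_i}.$$
Since $\epsilon_*\ge R^{-1/2-2\alpha}$, this is negligible compared with (13) at $n=n_i$. Therefore $\operatorname{err}(\pi;m,J)\ge c\epsilon_*$ for large $m$, provided that $n_{K'}\le J$.

Take the largest power of two $K'\le R$ with $n_{K'}\le J$. Either $K'=R$, or $J<4RL^{4K'}$ and so $K'\ge c\log J/\log m$. In both cases,
$$\operatorname{err}(\pi;m,J)\ge c\,m^{-\alpha}\min\Big\{1,\frac{\log J}{m\log m}\Big\}^{1/2+\alpha}.$$
This proves the lower bound in (b). ∎

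### B.6 Proof of Proposition 1

Constants in this proof are absolute. The construction in Lemma 3 applies with $B=B(I)$. It gives (4), with $|a_\omega F_\omega'|\le4B(I)^3$ on $[1/B(I),\infty)$. By Jensen's inequality,
$$N\pi_j\ge\mathbb E\frac1{2B(I)^2}\ge\frac1{2\bar B^2}.$$

The function $\bar b_\omega=b_\omega/B(I)$ is bounded by one and is 1-Lipschitz. By the Cauchy–Schwarz inequality,
$$|\Pi(x,\theta,\mu)-\Pi(x,\theta,\mu')|\le4\bar B^4\,\|\bar b_\omega(\mu-\mu')\|_{L^2(Q)}.$$

Use the grid of mesh $1/L$, which has $(L+1)^d$ points. For each block, take as aggregators the $p$ functionals given by (9) for the vectors $\omega\mapsto\bar b_\omega(y)$. If two offer sets of equal size have equal aggregates, the norm above is at most $4/L+C\sqrt{d\log(2L)/p}$. Lemma 1 then gives relative error at most
$$C\bar B^6\Big(\frac1L+\sqrt{\frac{d\log(2L)}p}\Big).$$
Take $L$ of order $\bar B^6/\epsilon$ and $p$ of order $\bar B^{12}d\,\epsilon^{-2}\log(2\bar B/\epsilon)$. There are $Kp$ aggregators in total. ∎

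### B.7 Proof of Theorem 3

We use Theorem 11.3 of Györfi et al. (2002). Suppose a regression function $f$ is bounded by $L$ and the conditional variance is at most $\varsigma^2$. Then least squares over a linear space $\mathcal F$, truncated at $\pm L$, satisfies
$$\mathbb E\|\hat f-f\|^2\le C\max\{\varsigma^2,L^2\}\frac{(1+\log T)\dim\mathcal F}{T}+8\inf_{f_0\in\mathcal F}\|f_0-f\|^2.$$
Here $C$ is absolute and the norm is the $L^2$ norm of the design distribution. Offer sets form a standard Borel space, so they can serve as the covariate.

Take $f(S)=n\pi_1(S)$ and $L=B^2$, and let $\mathcal F$ be the span of the $Kp$ regressors. Apply Lemma 4 with $G=F_\omega$ and integrate against $Q$. By (4) and $n/N\le2$, the function $f$ is uniformly within $Cp^{-\gamma}$ of $\mathcal F$. Since $f\ge1/(2B^2)$, the relative mean squared error is at most
$$C\Big(\frac{Kp\log T}{T}+p^{-2\gamma}\Big).$$
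If $K\log T\le T$, the choice of $p$ in Stage 1 gives the stated bound. Otherwise the bound holds because the relative error of the truncated estimator is bounded by a constant. ∎
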